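# On the number of balls needed for density estimation using spherical Radon transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Webber, Hussey, Miller and Aeron estimate a density by counting observations in balls or half spaces and inverting a Radon transform with a total variation penalty. We determine how accurate such an inversion can be when $N$ balls are used. We consider bounded functions of bounded variation supported in the unit ball of $\mathbb R^n$, and worst case data errors of size $\delta\le1$, where $\delta$ is at least a fixed negative power of $N$. For $n=2,3$ the smallest achievable $L^2$ error is
$$N^{-\frac{n+1}{2(n^2+1)}}+\delta^{\frac1{n+2}}$$
up to factors $N^{\pm\varepsilon}$. The lower bound holds for all $n\ge2$ and all centres and radii. The upper bound is attained by random balls. In the plane the first term is $N^{-3/10}$, whereas half planes, and discs with lattice centres and radii, cannot beat the exponent $1/4$. The upper bound uses Wolff's maximal function and local smoothing for the wave equation.

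## 1. Introduction

**Motivation**: The fraction of an IID sample which falls in a set approximates the integral of the density over that set. Webber, Hussey, Miller and Aeron [1] use this to treat density estimation in dimension $n\le3$ as tomography. They choose a list of balls or half spaces, count the observations in each, and solve a least squares problem with a Total Variation (TV) penalty. For half spaces and $m$ observations they bound the error by a quantity of order $m^{-1/(2(n+2))}$, once so many sets are used that discretization can be neglected.

Each set costs a row of the linear system, so it matters how few will do. A grid of $N$ pixels resolves a jump with $L^2$ error $N^{-1/(2n)}$. Jumps are sparse, and one may hope to do better by compressed sensing. We show that balls allow this and half spaces do not, and for $n=2,3$ we find the exact exponent.

## 2. Relevant literature

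The analysis in [1] rests on two results of Natterer [2]. The first turns a data error $\delta$ into a reconstruction error $\delta^{1/(n+2)}$ at Sobolev smoothness $1/2$. Gerber, Jiang, Polyanskiy and Sun [3] prove a related inequality for the full family of half spaces and show that its exponent is tight. The term $\delta^{1/(n+2)}$ in our results is therefore expected, and our contribution is the dependence on $N$.

The second result bounds the error from hyperplane data of mesh size $h$ by $h^\beta$, at smoothness $\beta>1/2$. With $h\approx N^{-1/n}$ and $\beta$ near $1/2$ this is the pixel rate. It leads [1] to uniform sampling of half spaces, and their balls are also placed on a lattice.

The closest compressed sensing results we know are those of Alberti, Felisi, Santacesaria and Trapasso [4, 5], who treat randomly sampled smoothing operators through coherence bounds. For ball integrals, the sufficient condition in [5, Theorem 2.4] asks for at least about $\mu$ measurements per active wavelet at resolution $1/\mu$. An edge activates $\mu^{n-1}$ wavelets, so this again amounts to one measurement per pixel. We know of no earlier upper bound for ball integrals which beats the pixel rate on our class, and no earlier lower bound with our exponent.

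Our proofs borrow several ideas. The lower bound combines a Knapp type plate with the extreme point argument familiar from Gelfand widths. The sampling lemma uses Maurey's empirical method, as in work on restricted isometries [6, 7], and is one sided in the manner of Mendelson's small ball method [8]. The harmonic analysis is taken from [9–13].

## 3. Main contributions

All results concern bounded functions of bounded variation in the unit ball. The lower bounds are for worst case data errors which are at least polynomial in $1/N$, and rates are given up to factors $N^{\pm\varepsilon}$.

- For every $n\ge2$, we show that no choice of $N$ balls gives an error below $N^{-(n+1)/(2(n^2+1))}$.
- For $n=2,3$, we show that random balls attain this rate, together with the optimal dependence on the data error.
- We show that half spaces, and balls with lattice centres and radii, cannot beat the pixel rate.
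- We deduce that TV inversion reaches the rate $m^{-1/(2(n+2))+\varepsilon}$ from $m^{5/12}$ discs in the plane, and from $m^{1/2}$ balls in $\mathbb R^3$.

## 4. Organisation of the paper

Section 5 fixes notation and explains the exponent informally. Section 6 states the error estimates, and section 7 applies them to density estimation. The proofs are in Appendix A. Appendix B states the results we quote and derives stability estimates from them.

## 5. The main idea and approach

### 5.1. Mathematical preliminaries and Radon transforms

Let $\Omega_n$ be the unit ball of $\mathbb R^n$, let $\mathrm{TV}$ denote total variation over $\mathbb R^n$, and put
$$\gamma=\frac{n+1}{2(n^2+1)},\qquad \mathcal F=\{f:\ f=0\text{ outside }\Omega_n,\ \|f\|_\infty\le1,\ \mathrm{TV}(f)\le1\}.$$
Up to scaling, $\mathcal F$ contains the piecewise smooth densities for which TV penalties are intended. It is bounded in $H^\beta$ for each $\beta<1/2$.

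**Definition 5.1.** The spherical Radon transform is $R_Mf(s,x)=\int_{B(x,s)}f$.

**Definition 5.2.** A *design* is a list $\mathcal S=(S_1,\dots,S_N)$ of $N\ge2$ balls or half spaces. Its worst case error at data error $\delta$ is
$$e(\mathcal S,\delta)=\sup\{\|f\|_2: f\in\mathcal F,\ \|f\|_{\mathcal S}\le\delta\},\qquad \|f\|_{\mathcal S}^2=\frac1N\sum_{j=1}^N\Big(\int_{S_j}f\Big)^2 .$$

### 5.2. The core idea

A ball integral detects a fine oscillation only where the sphere is nearly tangent to the wave fronts. Take a plate of width $b$ and thickness $b^2$ in a random position. About $Nb^{n+1}$ spheres of the design are tangent to it. The TV bound lets us fill the plate with oscillations of unit height and wavelength $b^{n+1}$. Those with fronts within angle $b$ of the plate have $b^{-n(n-1)}$ free coefficients. There are more coefficients than tangent spheres when $b<N^{-1/(n^2+1)}$, which leaves a nearly invisible function of norm $N^{-\gamma}$.

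In the other direction, a coherence bound pays for the possibility that all the active wavelets lie along one sphere. The maximal theorems of Wolff and Kolasa–Wolff show that, for a given $f$, this happens for few radii. Random balls therefore control $R_Mf$, apart from tall peaks on a small set. Local smoothing shows that these peaks cannot account for much of a function in $\mathcal F$.

## 6. Error estimates

**Theorem 6.1.** *Let $n\ge2$ and $A,\varepsilon>0$. There is $c=c(n,A,\varepsilon)>0$ with the following property. For every design of size $N$ and every $N^{-A}\le\delta\le1$, there is $f\in\mathcal F$ with*
$$\int f=0,\qquad \max_j\Big|\int_{S_j}f\Big|\le\delta, \tag{6.1}$$
*and*
$$e(\mathcal S,\delta)\ \ge\ \|f\|_2\ \ge\ cN^{-\varepsilon}\big(N^{-\gamma}+\delta^{1/(n+2)}\big).$$

*Proof.* See Appendix A.1. ∎

This applies to probability densities, and to deterministic methods which choose their sets adaptively. Answer every query with the mass of the uniform density $f_0$ on $\Omega_n$, and apply the theorem to the resulting design. For a small constant $c_n$, the functions $f_0\pm c_nf$ are densities whose masses are within $\delta$ of all the answers. The method errs by at least $c_n\|f\|_2$ on one of them.

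Our main theorem shows that the bound is attained.

**Theorem 6.2.** *Let $n\in\{2,3\}$. Let $S_j=B(x_j,s_j)$, where $(s_j,x_j)$, $1\le j\le N$, are independent and uniform on $Z=[1,2]\times B(0,3)$. With probability at least $1-1/N$, for all $\varepsilon>0$ and $\delta\ge0$,*
$$e(\mathcal S,\delta)\le C_\varepsilon N^{\varepsilon}\big(N^{-\gamma}+\delta^{1/(n+2)}\big).$$

*Proof.* See Appendix A.3. ∎

Since $\gamma>1/(2n)$, the next result shows that both kinds of design used in [1] lose a power of $N$.

**Proposition 6.3.** *Let $n,A,\varepsilon,\delta$ be as in Theorem 6.1. There is $c=c(n,A,\varepsilon)>0$ such that the following hold.*

1. *If all the $S_j$ are half spaces, some $f\in\mathcal F$ satisfies (6.1) and $\|f\|_2\ge cN^{-\varepsilon}N^{-1/(2n)}$.*
2. *Let $0<h\le1$. If the $S_j$ are balls with centres in a translate of $h\mathbb Z^n$ and radii in $h\mathbb Z\cap(0,2]$, some $f\in\mathcal F$ satisfies (6.1) and $\|f\|_2\ge cN^{-\varepsilon}h^{1/2}$.*

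*Proof.* See Appendix A.1. ∎

If every lattice point of $\Omega_n$ is a centre, then $h^{1/2}$ is at least a constant times $N^{-1/(2n)}$.

## 7. Method and results

Let $f$ be a density on $\Omega_n$ with $f\le\rho$ and $\mathrm{TV}(f)\le\rho$, where $\rho\ge1$. We use a continuous form of [1, Algorithm 1], with random balls, a box constraint and an explicit regularization parameter.

**Algorithm 1.**

1. Draw $N$ balls as in Theorem 6.2, independently of the $m$ IID observations.
2. Let $g_{m,j}$ be the fraction of observations in $S_j$, and set $\lambda^2=\log(2Nm)/(2m)$.
3. Among functions $0\le u\le\rho$ vanishing outside $\Omega_n$, output a minimizer $f_m$ of
$$\frac1N\sum_{j=1}^N\Big(\int_{S_j}u-g_{m,j}\Big)^2+\lambda^2\,\mathrm{TV}(u).$$

A minimizer exists by compactness in $L^1$ and lower semicontinuity of TV.

**Corollary 7.1.** *Let $n\in\{2,3\}$. With probability at least $1-1/N-1/m$,*
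$$\|f_m-f\|_2\le C_\varepsilon\,\rho\,N^\varepsilon\Big(N^{-\gamma}+\Big(\frac{\log(2Nm)}m\Big)^{\frac1{2(n+2)}}\Big).$$

*Proof.* By Hoeffding's inequality, $|g_{m,j}-\int_{S_j}f|\le\lambda$ for all $j$ with probability at least $1-1/m$. The objective at $u=f$ is then at most $(1+\rho)\lambda^2$. Hence $\mathrm{TV}(f_m)\le1+\rho$ and $\|f_m-f\|_{\mathcal S}\le(1+\sqrt{1+\rho})\lambda\le3\rho\lambda$. Apply Theorem 6.2 to $(f_m-f)/(3\rho)\in\mathcal F$. ∎

Table 1 collects the exponents. Its last two rows give the number of sets needed for worst case error $m^{-1/(2(n+2))}$ at $\delta=m^{-1/2}$.

| | $n=2$ | $n=3$ |
|---|---|---|
| Error term in $N$, best balls | $N^{-3/10}$ | $N^{-1/5}$ |
| Error term in $N$, half spaces or a full lattice of balls | at least $N^{-1/4}$ | at least $N^{-1/6}$ |
| Balls necessary and sufficient | $m^{5/12}$ | $m^{1/2}$ |
| Half spaces necessary | $m^{1/2}$ | $m^{3/5}$ |

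*Table 1. All entries are up to arbitrarily small powers.*

## 8. Conclusions and further work

In dimensions two and three, the best worst case exponent for inversion from $N$ ball integrals is $(n+1)/(2(n^2+1))$. In [1, Appendix D] the authors ask why balls outperform half spaces. Our results give one precise sense in which they do. They do not explain the experiments in [1], since the gain found here is absent on a lattice.

Our lower bounds do not cover exact data, and they are not minimax bounds under the sampling law of the counts. We also leave open the best exponent for $n\ge4$, and whether balls of a single radius can attain $N^{-\gamma}$.

## References

1. J. Webber, E. Hussey, E. Miller and S. Aeron, *On non-parametric density estimation on linear and non-linear manifolds using generalized Radon transforms*, arXiv:1901.03780.
2. F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.
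3. P. R. Gerber, T. Jiang, Y. Polyanskiy and R. Sun, *Density estimation using the perceptron*, arXiv:2312.17701.
4. G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso, *Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform*, J. Eur. Math. Soc.; arXiv:2302.03577.
5. G. S. Alberti, A. Felisi, M. Santacesaria and S. I. Trapasso, *Compressed sensing for inverse problems II*, arXiv:2501.01929.
6. M. Rudelson and R. Vershynin, *On sparse reconstruction from Fourier and Gaussian measurements*, Comm. Pure Appl. Math. 61 (2008).
7. I. Haviv and O. Regev, *The restricted isometry property of subsampled Fourier matrices*, Proc. SODA, 2016.
8. S. Mendelson, *Learning without concentration*, J. ACM 62 (2015).
9. T. Wolff, *A Kakeya-type problem for circles*, Amer. J. Math. 119 (1997).
10. L. Kolasa and T. Wolff, *On some variants of the Kakeya problem*, Pacific J. Math. 190 (1999).
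11. L. Guth, H. Wang and R. Zhang, *A sharp square function estimate for the cone in $\mathbb R^3$*, Ann. of Math. 192 (2020).
12. S. Gan and S. Wu, *On local smoothing estimates for wave equations*, arXiv:2502.05973 (later version with D. He and X. Li).
13. R. Strichartz, *Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations*, Duke Math. J. 44 (1977).
14. OpenAI, *Critical local smoothing for the three-dimensional wave equation*, preprint, github.com/openai/math, 2026.
15. Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

## Appendix A. Proofs of Theorems 6.1 and 6.2

We write $X\lesssim Y$ for $X\le CY$, where $C$ does not depend on $N$, $\delta$, $f$ or the design.

### A.1. The lower bounds

Put $K=4N^\varepsilon$ and fix an integer $k\ge A/\varepsilon$, so that $K^{-k}\le\delta$. It suffices to construct $f$ with $\|f\|_\infty+\mathrm{TV}(f)\lesssim1$ and integrals $\lesssim\delta$, and then multiply by a small constant.

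Fix nonzero $\eta\in C_0^\infty((-1,1)^{n-1})$ and $\zeta\in C_0^\infty((-1,1))$. A *cell* is a box which, in its own orthonormal coordinates $y=(y',y_n)$, equals $Q=[-a,a]^{n-1}\times[-d,d]$ with $d\le a$. Set
$$\phi_Q(y)=\eta(y'/a)\,\zeta^{(k)}(y_n/d).$$
Then $\int\phi_Q=0$, $\|\phi_Q\|_2^2\gtrsim|Q|$ and $\mathrm{TV}(\phi_Q)\lesssim|Q|/d$. In particular $\int_S\phi_Q=0$ when $\partial S$ misses $Q$.

**Lemma A.1.** *In the coordinates of $Q$, let $S$ be a half space whose unit normal $\nu$ has $|\nu'|\ge Kd/a$, or a ball $B(x,s)$ with*
$$\big|s-|x_n|\big|\ge\max\{Kd,\ K^2sd^2/a^2\}. \tag{A.1}$$
*Then $|\int_S\phi_Q|\lesssim K^{-k}|Q|$.*

*Proof.* For a ball, put $H=s-|x_n|$. If $H<0$ the ball misses $Q$. Otherwise its section at height $t$ has radius $\varrho(t)=(s^2-(t-x_n)^2)^{1/2}$, which is holomorphic for $|t|<H$. For complex $|t|\le H/2$ we have $|\varrho|^2\ge sH/4$, so
$$|\varrho'|\le2\sqrt{s/H}\le 2a/(Kd).$$
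Since $H\ge Kd\ge4d$, Cauchy's estimates show that $\Gamma(v)=\varrho(dv)/a$ satisfies $|\Gamma^{(j)}|\lesssim K^{-j}$ on $[-1,1]$ for $1\le j\le k$. Now
$$\int_S\phi_Q=a^{n-1}d\int\zeta^{(k)}(v)\,\Theta(\Gamma(v))\,\mathrm dv,\qquad \Theta(R)=\int_{|u-x'/a|\le R}\eta(u)\,\mathrm du .$$
We have $\Theta'(R)=R^{n-2}\int_{S^{n-2}}\eta(x'/a+R\omega)\,\mathrm d\omega$, and the integrand is supported on a set of measure $O(\min\{1,R^{2-n}\})$. Thus each derivative of $\Theta$ is bounded uniformly in $R$ and $x'/a$. Integrating by parts $k$ times proves the claim.

For a half space the same formula holds with $\Theta(R)=\int_{u\cdot\nu'\le R|\nu'|}\eta$ and an affine $\Gamma$ with $|\Gamma'|\le1/K$. ∎

Below, a *random position* means that the centre $y_0$ is uniform in $B(0,1/2)$ and the axes undergo an independent uniform rotation. We write $\theta$ for the last axis.

*Proof of Theorem 6.1.* We construct one function for each term, and take the one with larger norm.

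*The term in $N$.* Replace each half space by a large ball which differs from it inside $\Omega_n$ by volume at most $\delta$. We may thus assume that all the sets are balls.

Let $1/b\ge4\sqrt n$ be an integer. Put the plate $T=[-b,b]^{n-1}\times[-b^2,b^2]$ in a random position. Tile it by $J=b^{-n(n-1)}$ cells with $a=b^n$ and $d=b^{n+1}$. Call $B(x,s)$ *exceptional* if its boundary contains a point $y\in T$ and (A.1) fails for some cell. With $s_+=\max\{1,s\}$, this implies
$$0\le s-|(x-y)\cdot\theta|\lesssim K^2b^2s_+ .$$
Since $|x-y|=s$, the component of $x-y$ orthogonal to $\theta$ then has length $O(Kbs_+)$. There are two cases.

- If $s\le2$ then, given $\theta$, the centre $y_0$ lies in one of two cylinders of radius $O(Kb)$ and height $O(K^2b^2)$.
- If $s>2$ then $\big||x-y_0|^2-s^2\big|\le2|(x-y)\cdot(y-y_0)|+|y-y_0|^2\lesssim sKb^2$. So $y_0$ is within $O(Kb^2)$ of the sphere. Given $y_0$, the axis $\theta$ is within angle $O(Kb)$ of $\pm(x-y_0)$.

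In both cases the ball is exceptional with probability $O((Kb)^{n+1})$. Take
$$1/b=\big\lceil(CNK^{n+1})^{1/(n^2+1)}\big\rceil$$
with $C$ large. Some position of $T$ then has at most $J/2$ exceptional balls. Fix it.

Consider $f=\sum_Qc_Q\phi_Q$ with $(c_Q)\in[-1,1]^J$, subject to $\int_Sf=0$ for every exceptional $S$. The admissible coefficients form a nonempty polytope. At a vertex at least $J/2$ of them equal $\pm1$. For this choice,
$$\|f\|_\infty\lesssim1,\qquad \mathrm{TV}(f)\lesssim|T|/d\lesssim1,\qquad \|f\|_2\gtrsim b^{(n+1)/2}\gtrsim N^{-\gamma}/K,$$
where we used $(n+1)\gamma\le1$. By Lemma A.1 the integral over each remaining ball is $O(\delta)$.

*The term in $\delta$.* Divide a fixed cube in $\Omega_n$ into $M^n$ equal cubes $Q$. Let $h_Q$ equal $1$ on one half of $Q$ and $-1$ on the other. Put $f=\sum\xi_Qh_Q$, where the $\xi_Q$ are independent, equal each of $\pm1$ with probability $1/(2M)$, and vanish otherwise.

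If $M\ge16$ then, with probability at least $3/4$, between $M^{n-1}/2$ and $2M^{n-1}$ of the $\xi_Q$ are nonzero. In that case $\mathrm{TV}(f)\lesssim1$ and $\|f\|_2^2\gtrsim1/M$.

Each $\partial S_j$ meets $O(M^{n-1})$ cubes. So $M^n\int_{S_j}f$ is a sum of bounded, independent, centred terms with total variance $O(M^{n-2})$. Bernstein's inequality and a union bound give, with probability at least $3/4$,
$$\max_j\Big|\int_{S_j}f\Big|\lesssim M^{-(n+2)/2}\log N .$$
Take $M=16\lceil(\delta^{-1}\log 2N)^{2/(n+2)}\rceil$. ∎

*Proof of Proposition 6.3.* We use a single function $\phi_Q$ with $a=1/(4\sqrt n)$. It has $\mathrm{TV}(\phi_Q)\lesssim1$ and $\|\phi_Q\|_2\gtrsim d^{1/2}$.

For part 1, put $Q$ in a random position. Suppose a hyperplane meets $Q$ and has $|\nu'|<Kd/a$. Then $\theta$ is within $O(Kd)$ of $\pm\nu$, and $y_0$ is within $O(Kd)$ of the hyperplane. This has probability $O((Kd)^n)$. With $d=cN^{-1/n}/K$ and $c$ small, some position avoids this for all $N$ hyperplanes, and Lemma A.1 applies.

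For part 2, align $Q$ with the lattice and centre it in $B(0,1/2)$, midway between two horizontal lattice planes. Then $|s-|x_n||\ge h/2$ for every ball, and (A.1) holds with $d=ah/(2K)$. ∎

### A.2. A sampling lemma

Let $P$ be the uniform law on $Z$, and $P_N$ the empirical law of $N$ independent points drawn from it.

**Lemma A.2.** *Let $\mathcal A$ be a fixed family of at most $N^{C_0}$ measurable functions $Z\to[-1,1]$. With probability at least $1-1/N$, the following holds for all weights $w_\phi\ge0$, $\phi\in\mathcal A$. If*
$$G=\sum w_\phi\phi,\qquad V=\sum w_\phi\phi^2,\qquad U=\sum w_\phi,$$
*then, with $C$ depending only on $C_0$,*
$$P(|G|\ge4,\ V\le1)\le2P_N(|G|\ge2)+CU\frac{\log^2N}N .$$

*Proof.* Add the zero function to $\mathcal A$, and let $\ell=\lceil10\log(16N)\rceil$. To each list $\phi_1,\dots,\phi_k\in\mathcal A$ attach
$$\tilde G=\frac1\ell\sum_i\phi_i,\qquad \tilde V=\frac1\ell\sum_i\phi_i^2,\qquad E=\{|\tilde G|\ge3,\ \tilde V\le2\}.$$
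There are at most $N^{(C_0+1)k}$ lists of length $k$. For a fixed $E$, the event $P_N(E)<P(E)/2$ has probability at most $e^{-NP(E)/8}$. So with probability at least $1-\sum_{k\ge1}N^{-2k}\ge1-1/N$, every list satisfies
$$P(E)\le2P_N(E)+8(C_0+3)\frac{k\log N}N. \tag{A.2}$$

Fix such a sample, and fix the weights. If $U<1$ there is nothing to prove. Otherwise, give weight to the zero function so as to round $U$ up to an integer. Draw $k=\ell U$ functions independently with probabilities $w_\phi/U$. Then $\tilde G$ and $\tilde V$ have means $G$ and $V$.

Call $z\in Z$ *good* in either of two cases:

- $V(z)\le4$, and both $|\tilde G-G|$ and $|\tilde V-V|$ are at most $1$ at $z$;
- $V(z)>4$ and $\tilde V(z)>2$.

Both $\ell\tilde G(z)$ and $\ell\tilde V(z)$ have variance at most $\ell V(z)$. Bernstein's inequality when $V(z)\le4$, and Chernoff's lower tail bound otherwise, show that $z$ fails to be good with probability at most $4e^{-\ell/10}\le1/(4N)$. Hence there is a list for which all the sample points are good and the set of bad points has $P$-measure at most $1/N$.

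A good point with $|G|\ge4$ and $V\le1$ lies in $E$. A good point of $E$ has $|G|\ge2$. The claim now follows from (A.2). ∎

### A.3. Proof of Theorem 6.2

We write $X\lessapprox Y$ if $X\le C_\varepsilon N^\varepsilon Y$ for every $\varepsilon>0$. The letter $\mu$ ranges over $1,2,4,\dots$, and
$$r=\frac{n+1}n,\qquad q=\frac{n+1}{n-1},\qquad \sigma=\frac{n+2}{n+1}.$$
The only random event used is that of Lemma A.2, for a family $\mathcal A$ which is specified in Step 3 and does not depend on $f$.

Fix $0\ne f\in\mathcal F$ with $\|f\|_{\mathcal S}\le\delta$. Let $g=R_Mf$ on $[1,2]\times\mathbb R^n$. It vanishes outside $Z$.

**Step 1: the critical frequency.** Let $f=\sum_\mu f_\mu$ be a smooth Littlewood–Paley decomposition. Since $f\in\mathcal F$,
$$\|f_\mu\|_\infty\lesssim1,\qquad\|f_\mu\|_1\lesssim\mu^{-1}. \tag{A.3}$$
Define $\Lambda>0$ by
$$\Lambda^{-1-2/n}=\sup_\mu\ \mu^{-2/n}\int|f_\mu|^r .$$
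By (A.3), the supremum is attained at some $\mu_*\lesssim\Lambda$. In particular $\Lambda\gtrsim1$. Also
$$\int|f_\mu|^r\lesssim e_\mu:=\min\{\Lambda^{-1}(\mu/\Lambda)^{2/n},\ \mu^{-1}\}.$$
Summing the $L^r$ norms gives $\|f\|_2^2\le\int|f|^r\lesssim\Lambda^{-1}$. Put
$$\tau=\delta\Lambda^{(n+2)/2}+\big(\Lambda^{1/(2\gamma)}/N\big)^{1/2}.$$
It suffices to prove $1\lessapprox\tau$, since this gives $\Lambda^{-1/2}\lessapprox\delta^{1/(n+2)}+N^{-\gamma}$. We may assume $\tau\le1$, and so $\Lambda\le N$.

**Step 2: a weight on the radii.** Expand
$$f=\sum_\mu\sum_{i\in I_\mu}c_i\psi_i$$
in compactly supported orthogonal $C^2$ wavelets, with the scaling functions included at $\mu=1$. We keep only those which meet $\Omega_n$, and normalize so that $\|\psi_i\|_1=\mu^{-n}$. For $i\in I_\mu$, the function $\psi_i$ is supported in a cube $Q_i$ of side $C/\mu$, and these cubes have bounded overlap.

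Boundedness of $f$ and the wavelet characterizations of $B^1_{1,\infty}$ and $B^{-2/(n+1)}_{r,\infty}$ [15] give
$$|c_i|\lesssim1,\qquad\mu^{-n}\sum_{I_\mu}|c_i|\lesssim\mu^{-1},\qquad\mu^{-n}\sum_{I_\mu}|c_i|^r\lesssim e_\mu. \tag{A.4}$$
Let $\kappa_i=\mu^nR_M\psi_i$. Then $|\kappa_i|\le1$ and $g=\sum_\mu\mu^{-n}\sum_{I_\mu}c_i\kappa_i$. For $\mu\ge2$, the value $\kappa_i(s,x)$ vanishes unless $Q_i$ meets $\partial B(x,s)$. So at each point only $O(\mu^{n-1})$ terms of level $\mu$ are nonzero. Set
$$M_\mu(s)=\sup_x\ \mu^{1-n}\sum_{I_\mu}|c_i|^{2-r}\kappa_i(s,x)^2 .$$
For large $\mu$ this is at most a constant times the maximal function $\mathcal M_{C/\mu}F(s)$ of Theorem B.1, where $F=\sum_{I_\mu}|c_i|^{2-r}1_{Q_i}$. Since $(2-r)q=r$, we have $\|F\|_q^q\lesssim e_\mu$. Therefore
$$\int_1^2M_\mu\le C_\varepsilon\mu^\varepsilon e_\mu^{1/q}.$$
For bounded $\mu$ this follows instead from the trivial estimate $M_\mu\lesssim(\mu^ne_\mu)^{1/q}$, which holds for all $\mu$.

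Let $\bar\mu=CN^4$ with $C$ large, and put
$$W(s)=1+\sum_{\mu\le\bar\mu}e_\mu^{-1/q}M_\mu(s).$$
Then $\int_1^2W\lessapprox1$ and $1\le W\le N^C$.

**Step 3: level sets of $g$.** Fix $N^{-3}\le t\le1$ and $1\le v\le2N^C$. Let $L=C_1\log N$, and discard each $i\in I_\mu$ with $|c_i|<\mu t/L$. If $C_1$ is large, the discarded terms contribute to $g$ at most
$$C\sum_\mu\min\{t/L,\ 1/\mu\}\le t .$$
All retained terms have $\mu\le\bar\mu$. For each of them, let $\omega_i$ be the largest integer power of $2$ with
$$\omega_i\le\min\Big\{1,\ \frac{\mu t\,|c_i|^{1-r}}{v\,e_\mu^{1/q}}\Big\}.$$
Then $\omega_i\ge N^{-C'}$ for a constant $C'$. The functions $\operatorname{sgn}(c_i)\,\omega_i\kappa_i$ therefore belong to the family
$$\mathcal A=\{\pm2^{-l}\kappa_i:\ 0\le l\le C'\log_2N,\ i\in I_\mu,\ \mu\le\bar\mu\},$$
which has polynomial size. Give them the weights $|c_i|/(\mu^nt\,\omega_i)$. In the notation of Lemma A.2, we then have $|g-tG|\le t$, $V\le W/v$ and
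$$U\lesssim\frac1t\sum_{\mu\le\bar\mu}\mu^{-n}\sum_{i\in I_\mu\text{ retained}}|c_i|\ +\ \frac v{t^2}\sum_{\mu\le\bar\mu}\mu^{-1}e_\mu^{2n/(n+1)}. \tag{A.5}$$

For the first term, Hölder's inequality and (A.4) give
$$\mu^{-n}\sum_{I_\mu}|c_i|^\sigma\lesssim\mu^{-1/(n+1)}e_\mu^{n/(n+1)}\le\mu^{1/(n+1)}\Lambda^{-\sigma}.$$
A retained coefficient satisfies $|c_i|\le(L/(\mu t))^{1/(n+1)}|c_i|^\sigma$. So the first term of (A.5) is $\lessapprox(\Lambda t)^{-\sigma}$.

In the second term, the summand is proportional to $\mu^{4/(n+1)-1}$ for $\mu\le\Lambda$, and it decreases for $\mu\ge\Lambda$. Because $n\le3$, it is at most
$$\Lambda^{-(3n+1)/(n+1)}=\Lambda^{1/(2\gamma)-(n+2)}.$$
Finally, $P_N(|G|\ge2)\le P_N(|g|\ge t)\le\delta^2/t^2$. Lemma A.2 yields
$$P(|g|\ge5t,\ W\le v)\lessapprox v\,\frac{\alpha^2}{t^2}+\frac{\beta^\sigma}{t^\sigma},\qquad \alpha=\tau\Lambda^{-(n+2)/2},\quad\beta=N^{-1/\sigma}\Lambda^{-1}. \tag{A.6}$$

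**Step 4: splitting $g$.** Note that $|g|<5$. Partition $Z$ into $\{|g|<5N^{-3}\}$ and the $O(\log^2N)$ sets
$$\{5t\le|g|<10t,\ v/2<W\le v\},\qquad t=2^jN^{-3},\quad v=2^l,\quad j,l\ge0 .$$
Let $g_1$ be the restriction of $g$ to those sets for which the first term of (A.6) is the larger, and let $g_2=g-g_1$. Then $\int g_1^2/W\lessapprox\alpha^2$. Using Cauchy–Schwarz in $s$ for $g_1$, and $N^{-3}\le\beta$ for $g_2$, we obtain
$$\int_1^2\|g_1(s,\cdot)\|_2\,\mathrm ds\lessapprox\alpha,\qquad\|g_2\|_\sigma\lessapprox\beta. \tag{A.7}$$
Since $N^{-1}\le\tau^2\Lambda^{-1/(2\gamma)}$, we have $\beta\le\tau\Lambda^{-9/4}$ if $n=2$, and $\beta\le\tau\Lambda^{-3}$ if $n=3$.

Let $p=4/3$ if $n=2$, and $p=10/7$ if $n=3$. We claim that
$$\|g_2\|_p\lessapprox\tau^{2/3}\Lambda^{-(n+1)/p}. \tag{A.8}$$
For $n=2$ this follows from (A.7), as $p=\sigma$.

For $n=3$, formula (B.1) gives $\|g\|_2\lesssim\sum_\mu\mu^{-2}\|f_\mu\|_2$. Use (A.3) for $\mu>\Lambda$. For $\mu\le\Lambda$, apply parts (i) and (iii) of Lemma B.3 to $g_1$ and $g_2$ respectively. This gives
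$$\|g\|_2\lessapprox\Lambda^{-5/2}+\alpha+\Lambda^{1/2}\|g_2\|_{4/3}\lessapprox\Lambda^{-5/2}+\Lambda^{-2}\|g\|_2^{1/6},$$
where we used $\|g_2\|_{4/3}\le\|g_2\|_{5/4}^{5/6}\|g\|_2^{1/6}$. Hence $\|g\|_2\lessapprox\Lambda^{-12/5}$, and
$$\|g_2\|_{10/7}\le\|g_2\|_{5/4}^{2/3}\|g\|_2^{1/3}\lessapprox\tau^{2/3}\Lambda^{-14/5}.$$
This is (A.8).

**Step 5: returning to $f$.** Take $\mu=\mu_*$, and write $f_\mu=u_1+u_2$ with $u_j=T_\mu g_j$ as in Lemma B.3. Let $E=\{|u_1|\ge|u_2|\}$. Then $|f_\mu|\le2|u_1|$ on $E$, and $|f_\mu|\le2|u_2|$ off $E$.

By Hölder's inequality, (A.3), (A.7) and Lemma B.3(i),
$$\int_E|f_\mu|^r\lesssim\|f_\mu\|_1^{(n-1)/n}\|u_1\|_2^{2/n}\lessapprox(\mu\alpha)^{2/n}=\tau^{2/n}\Lambda^{-1}(\mu/\Lambda)^{2/n}.$$
By (A.8) and Lemma B.3(ii),
$$\int_{E^c}|f_\mu|^p\lessapprox\tau^{2p/3}\Lambda^{-1}(\mu/\Lambda)^n .$$
If $n=2$ then $r>p$, and the same bound holds for $\int_{E^c}|f_\mu|^r$ because $f_\mu$ is bounded. If $n=3$ then $r=\frac29+\frac79p$, so
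$$\int_{E^c}|f_\mu|^r\le\|f_\mu\|_1^{2/9}\Big(\int_{E^c}|f_\mu|^p\Big)^{7/9}\lessapprox\tau^{20/27}\Lambda^{-1}(\mu/\Lambda)^{19/9}.$$
Since $\mu\lesssim\Lambda$ and $\tau\le1$, in both dimensions the choice of $\mu_*$ gives
$$\Lambda^{-1}(\mu/\Lambda)^{2/n}=\int|f_\mu|^r\lessapprox\tau^{2/3}\Lambda^{-1}(\mu/\Lambda)^{2/n}.$$
Thus $1\lessapprox\tau$, as required. ∎

## Appendix B. Results on the stability of the spherical Radon transform

For $0<h\le1/2$, let $\mathcal M_hF(s)$ be the supremum over $x\in\mathbb R^n$ of the average of $|F|$ on the shell $\{y:||y-x|-s|\le h\}$.

**Theorem B.1** (Wolff [9] for $n=2$; Kolasa and Wolff [10] for $n=3$). *Let $(n,q)=(2,3)$ or $(3,2)$. For every $\varepsilon>0$,*
$$\|\mathcal M_hF\|_{L^q[1,2]}\le C_\varepsilon h^{-\varepsilon}\|F\|_{L^q(\mathbb R^n)}.$$

**Theorem B.2** (Guth, Wang and Zhang [11] for $n=2$; Gan and Wu [12] for $n=3$). *Let $(n,p')=(2,4)$ or $(3,10/3)$. Let $\hat F$ be supported in $\{\mu/2\le|\xi|\le2\mu\}$, with $\mu\ge1$. For every $\varepsilon>0$,*
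$$\|e^{is\sqrt{-\Delta}}F\|_{L^{p'}([1,2]\times\mathbb R^n)}\le C_\varepsilon\,\mu^{\frac{n-1}2-\frac n{p'}+\varepsilon}\|F\|_{p'} .$$

The case $n=3$ is taken from a preprint. It also follows from the stronger $L^3$ estimate in the preprint [14]. For $n=3$ and the same $F$ we further need Strichartz's estimate [13],
$$\|e^{is\sqrt{-\Delta}}F\|_{L^4(\mathbb R\times\mathbb R^3)}\lesssim\mu^{1/2}\|F\|_2 .$$

**Lemma B.3.** *Let $(n,p)=(2,4/3)$ or $(3,10/7)$. There are linear operators $T_\mu$, acting on functions $G$ on $[1,2]\times\mathbb R^n$, such that $T_\mu R_Mf=f_\mu$ and*

(i) $\|T_\mu G\|_2\lesssim\mu^{(n+1)/2}\int_1^2\|G(s,\cdot)\|_2\,\mathrm ds$;

(ii) $\|T_\mu G\|_p\le C_\varepsilon\,\mu^{n/p+\varepsilon}\|G\|_p$ *for every $\varepsilon>0$;*

(iii) $\|T_\mu G\|_2\lesssim\mu^{5/2}\|G\|_{4/3}$ *if $n=3$.*

*Proof.* The map $f\mapsto R_Mf(s,\cdot)$ has Fourier multiplier $\Phi(s,|\xi|)$, where $\Phi(s,\varrho)=(2\pi s/\varrho)^{n/2}J_{n/2}(s\varrho)$. For $\varrho\ge1$, the Bessel asymptotics give
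$$\Phi(s,\varrho)=\varrho^{-(n+1)/2}s^{(n-1)/2}\big(e^{is\varrho}h_+(s\varrho)+e^{-is\varrho}h_-(s\varrho)\big), \tag{B.1}$$
where $h_\pm$ are symbols of order zero with nonzero limits at infinity.

Fix a nonzero $\chi\in C_0^\infty((1,2))$ with $\chi\ge0$, and put
$$\Psi(\varrho)=\int\chi(s)e^{-is\varrho}\Phi(s,\varrho)\,\mathrm ds .$$
By integration by parts, the contribution of $h_-$ decays rapidly with all its derivatives. So $\varrho^{(n+1)/2}\Psi(\varrho)$ is a symbol of order zero with a nonzero limit.

Let $\varphi_\mu$ be the multiplier defining $f_\mu$. For $\mu$ above a constant $\mu_0$, the multiplier $\varphi_\mu(\xi)/\Psi(|\xi|)$ has a convolution kernel $k_\mu$ with $\|k_\mu\|_1\lesssim\mu^{(n+1)/2}$. Define
$$T_\mu G=k_\mu*\int\chi(s)e^{-is\sqrt{-\Delta}}G(s,\cdot)\,\mathrm ds .$$
Then $T_\mu R_Mf=f_\mu$. Part (i) follows from Plancherel's theorem and Minkowski's inequality. Parts (ii) and (iii) follow by applying Theorem B.2 and Strichartz's estimate to the adjoint of $T_\mu$.

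For $\mu\le\mu_0$, apply to $G(s,\cdot)$ the multiplier
$$\varphi_\mu(\xi)\,\Phi(s,|\xi|)\Big/\int_1^2\Phi(s',|\xi|)^2\,\mathrm ds',$$
and integrate over $s\in[1,2]$. The denominator is positive, since $\Phi(\cdot,\varrho)$ is analytic and not identically zero. These multipliers are smooth and compactly supported, uniformly in $s$, so Young's inequality gives all three bounds. ∎
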